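# A Saddle-Point Proof of Strong Duality and Error Bounds for Robust Continuous-Time Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Wu's strong duality theorem for continuous-time linear programs with time-dependent matrices and budgeted uncertainty. The data are bounded and measurable, and the matrices and the right-hand side are nonnegative in every scenario. The nominal matrix acting on the current decision has no zero column, and its nonzero entries are bounded away from zero. We take a saddle point of the Lagrangian on two boxes with exponential ceilings and check, pointwise in time, that it solves both problems. For piecewise continuous data, the same boxes give the convergence of the discretized values. If the discrete dual solutions are chosen uniformly bounded, which is always possible, Wu's error bound tends to zero and weak limits of the discrete solutions are optimal. These convergence statements require corrections to the published construction, as we show by examples.

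**Keywords:** continuous-time linear programming; error bound; robust optimization; saddle point; strong duality

**MSC:** 90C46; 90C48

## 1. Introduction

Continuous-time linear programming goes back to the bottleneck problems of Bellman [1]. Its basic problem is

$$
\max\ \int_0^T a(t)^\top z(t)\,dt\quad\text{subject to}\quad B(t)z(t)\le c(t)+\int_0^tK(t,s)z(s)\,ds,\qquad z(t)\ge0 .
$$

Tyndall [2] proved a duality theorem for constant matrices, and Levinson [3] proved one for time-dependent matrices. Grinold [4] and Wu [5] relaxed the hypotheses. The classical method is to discretize time, apply finite-dimensional duality, bound the primal solutions by Gronwall's inequality, truncate the dual solutions, and pass to weak limits. Anderson and Nash [6] and Shapiro [7] develop abstract duality theory, in which the work lies in verifying a closedness condition or a regularity property of the value function.

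Wu [8] allowed the data to vary in intervals. In [9], following Bertsimas and Sim [10], Wu added budgets that limit how many coefficients may deviate at once. The main results of [9], Theorems 3 and 5 there, are reached by the classical method. They make three assertions:

- **(a)** The robust problem and its dual have optimal solutions and a common value $V$.
- **(b)** The discretized values $V_n$ satisfy $0\le V-V_n\le\varepsilon_n$ for an explicit $\varepsilon_n\to0$.
- **(c)** Weak limits of the discrete solutions are optimal.

We prove (a) directly, for bounded measurable data satisfying the sign and nondegeneracy conditions (H1) and (H2) below. Give both the primal and the dual variables artificial exponential ceilings, and take a saddle point of the Lagrangian. A violated constraint would push its multiplier to the ceiling, and this leads at once to a contradiction. The proof uses no discretization, no a priori estimate of feasible solutions, and no truncation.

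The discretized problems fit in the same boxes, so $V-V_n$ is at most the uniform distance between two Lagrangians. For piecewise continuous data and uniformly bounded discrete dual solutions, short calculations then give (b) and (c).

As printed in [9], assertion (b) and the dual half of (c) are false. We prove them with the following five adjustments. Section 7 gives a counterexample for each adjustment if it is omitted.

1. The dual weights are kept on each subinterval, whereas [9, (91)] replaces them by their minima over all subintervals.
2. We assume $c\ge0$ explicitly. In [9] this is assumed in Proposition 4(ii), which supplies the dual solutions used in both theorems.
3. The discretized deviation of the kernel is clipped at the discretized nominal kernel. This changes nothing when the first is already at most the second, as [9, Proposition 6] takes for granted.
4. Extrema of the data are taken over open subintervals.
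5. The final truncation in [9, Proposition 10] is omitted, or is made with a corrected constant (Remark 2).

Several ingredients are borrowed. The exponential functions are the a priori bounds of [3,5,9], which we use as constraints. Bounding multipliers artificially is the familiar exact-penalty, or "big-$M$", device. The derivation of finite-dimensional duality from the minimax theorem goes back to Dantzig; see Adler [11] and von Stengel [12]. Dimou [13] studies it in Banach spaces, using interior points of cones, which $L^2_+$ lacks. The formula for $\varepsilon_n$ and the correction function in Section 5 are Wu's. The new part, to our knowledge, is the pointwise argument in Theorem 2 and its use in Proposition 2.

Section 2 states the problem, and Section 3 proves (a). Section 4 introduces the discretization. Sections 5 and 6 prove (b) and (c), and Section 7 contains the examples.

## 2. Robust Continuous-Time Linear Programming Problems

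Throughout, $i\in\{1,\dots,p\}$, $j\in\{1,\dots,q\}$ and $\langle f,h\rangle=\int_0^Tf(t)^\top h(t)\,dt$. The nominal data are $a_j(t)$, $B_{ij}(t)$ and $K_{ij}(t,s)$, and their largest deviations are $\hat a_j$, $\hat B_{ij}$ and $\hat K_{ij}$. The function $c_i(t)$ is the worst-case right-hand side.

The uncertain coefficients are indexed by nonempty sets $I^{(a)},I_i^{(B)},I_i^{(K)}\subseteq\{1,\dots,q\}$. These sets carry integer budgets $\gamma^{(a)},\gamma_i^{(B)},\gamma_i^{(K)}$, each between $1$ and the size of its set.

Two hypotheses are in force through Section 6.

- **(H1)** The data are bounded Borel functions with $\hat a_j\ge0$, $c_i\ge0$, $0\le\hat B_{ij}\le B_{ij}$ and $0\le\hat K_{ij}\le K_{ij}$.
- **(H2)** There is $\sigma>0$ such that, for every $t$, each column of $B(t)$ has a nonzero entry and each nonzero entry is at least $\sigma$.

A third hypothesis is needed only for convergence.

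- **(H3)** The data are piecewise continuous. That is, they are uniformly continuous on each open interval or open rectangle cut out by a finite set $\mathcal D\subseteq[0,T]$.

Apart from $c\ge0$, these are assumptions (A1)–(A4) of [9], without the strict positivity conditions on $\hat B$.

The robust problem $(\mathrm{RCLP}^*)$ of [9] is

$$
\begin{aligned}
\max\quad&\langle a,z\rangle-\gamma^{(a)}u^{(1)}-\sum_{j\in I^{(a)}}d_j\\
\text{subject to}\quad&\sum_jB_{ij}(t)z_j(t)+\gamma_i^{(B)}u_i^{(2)}(t)+\sum_{j\in I_i^{(B)}}u^{(4)}_{ij}(t)+\gamma_i^{(K)}u_i^{(3)}(t)+\sum_{j\in I_i^{(K)}}u^{(5)}_{ij}(t)\\
&\qquad\le c_i(t)+\sum_j\int_0^tK_{ij}(t,s)z_j(s)\,ds,\\
&u^{(1)}+d_j\ge\int_0^T\hat a_j(t)z_j(t)\,dt\qquad(j\in I^{(a)}),\\
&u_i^{(2)}(t)+u_{ij}^{(4)}(t)\ge\hat B_{ij}(t)z_j(t)\qquad(j\in I_i^{(B)}),\\
&u_i^{(3)}(t)+u_{ij}^{(5)}(t)\ge\int_0^t\hat K_{ij}(t,s)z_j(s)\,ds\qquad(j\in I_i^{(K)}).
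\end{aligned}
$$

All components of $x=(z,d,u^{(1)},\dots,u^{(5)})$ are nonnegative. The components $d_j$ and $u^{(1)}$ are numbers, and the others lie in $L^2[0,T]$. We read the constraints almost everywhere. Remark 1 shows that requiring them at every $t$ makes no difference.

For an index set $I$ with budget $\gamma$, let

$$
\Theta=\Big\{\theta\in[0,1]^q:\ \theta_j=0\text{ for }j\notin I,\ \ \sum_j\theta_j\le\gamma\Big\}.
$$

This defines polytopes $\Theta^{(a)}$, $\Theta_i^{(B)}$ and $\Theta_i^{(K)}$.

**Lemma 1** (Bertsimas and Sim [10])**.** *For $h\in\mathbb R_+^q$,*

$$
\max_{\theta\in\Theta}\theta^\top h=\min\Big\{\gamma u+\sum_{j\in I}d_j:\ u\ge0,\ d_j\ge0,\ u+d_j\ge h_j\ \ (j\in I)\Big\}.
$$

*The optimizers can be chosen as Borel functions of $h$, with $u,d_j\le\max_kh_k$.*

**Proof.** Any feasible choices satisfy $\theta^\top h\le\sum_{j\in I}\theta_j(u+d_j)\le\gamma u+\sum_{j\in I}d_j$. For equality, let $\theta$ be the indicator of the $\gamma$ largest $h_j$ with $j\in I$, breaking ties by index. Let $u$ be the least of these $\gamma$ numbers, and let $d_j=\max\{h_j-u,0\}$. $\square$

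For $z\ge0$, define the worst-case profit and the worst-case violations by

$$
J(z)=\min_{\alpha\in\Theta^{(a)}}\sum_j\int_0^T(a_j-\alpha_j\hat a_j)(t)\,z_j(t)\,dt,
$$

$$
g_i(z)(t)=\max_{\beta\in\Theta_i^{(B)},\ \kappa\in\Theta_i^{(K)}}\sum_j\Big[(B_{ij}+\beta_j\hat B_{ij})(t)\,z_j(t)-\int_0^t(K_{ij}-\kappa_j\hat K_{ij})(t,s)\,z_j(s)\,ds\Big]-c_i(t).
$$

By Lemma 1, $z$ extends to a feasible $x$ exactly when $g(z)\le0$, and the best extension has objective value $J(z)$. Thus $(\mathrm{RCLP}^*)$ amounts to maximizing $J(z)$ subject to $z\ge0$ and $g(z)\le0$. Taking $\beta=\kappa=0$ for the lower bound and using (H1) for the upper bound, we have

$$
\sum_jB_{ij}(t)z_j(t)-c_i(t)-\sum_j\int_0^tK_{ij}(t,s)z_j(s)\,ds\ \le\ g_i(z)(t)\ \le\ 2\sum_jB_{ij}(t)z_j(t).\tag{1}
$$

## 3. The Dual Problem and Strong Duality

The dual variable is $y=(w,v^{(1)},v^{(2)},v^{(3)})$, where $v^{(1)}\in\mathbb R^q$ and $w_i,v_{ij}^{(2)},v_{ij}^{(3)}\in L^2[0,T]$. Call $y$ *admissible* if

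$$
w\ge0,\qquad v^{(1)}\in\Theta^{(a)},\qquad \big(v^{(2)}_{ij}(t)\big)_j\in w_i(t)\,\Theta_i^{(B)},\qquad \big(v^{(3)}_{ij}(t)\big)_j\in w_i(t)\,\Theta_i^{(K)}.
$$

These are the linear constraints [9, (14)–(19)], and they define a closed convex set. Put

$$
\begin{aligned}
r_j(y)(t)={}&a_j(t)-\hat a_j(t)v_j^{(1)}-\sum_i\big[B_{ij}(t)w_i(t)+\hat B_{ij}(t)v_{ij}^{(2)}(t)\big]\\
&+\sum_i\int_t^T\big[K_{ij}(s,t)w_i(s)-\hat K_{ij}(s,t)v_{ij}^{(3)}(s)\big]\,ds .
\end{aligned}
$$

The dual problem of [9] is

$$
(\mathrm{DRCLP}^*)\qquad\min\ \langle c,w\rangle\quad\text{subject to}\quad y\text{ admissible},\quad r(y)\le0 .
$$

For admissible $y$, dropping the terms that contain a deviation gives

$$
r_j(y)(t)\le a_j(t)-\sum_iB_{ij}(t)w_i(t)+\sum_i\int_t^TK_{ij}(s,t)w_i(s)\,ds.\tag{2}
$$

Define the Lagrangian

$$
L(z,y)=\langle c,w\rangle+\langle z,r(y)\rangle .
$$

**Theorem 1** (Weak Duality Theorem)**.** *For $z\ge0$ and $w\ge0$,*

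$$
\min_{v:\ (w,v)\text{ admissible}}L\big(z,(w,v)\big)=J(z)-\langle w,g(z)\rangle.\tag{3}
$$

*Consequently, $J(z)\le L(z,y)\le\langle c,w\rangle$ whenever $z$ and $y$ are feasible.*

**Proof.** Write $v^{(1)}=\alpha$, $v^{(2)}_{ij}=\beta_{ij}w_i$ and $v^{(3)}_{ij}=\kappa_{ij}w_i$, with weights in the corresponding polytopes. By Fubini's theorem, $L$ is the expression minimized in $J(z)$, minus the sum over $i$ of the integral of $w_i(t)$ times the expression maximized in $g_i(z)(t)$. The weights can be optimized separately for each $i$ and $t$, and Lemma 1 gives a measurable choice. This proves (3). The last assertion follows from $g(z)\le0$ and $r(y)\le0$. $\square$

We shall use the bilinear case of the minimax theorem [14]. For completeness, we recall its proof by the regularization method of Lions and Stampacchia [15].

**Lemma 2.** *Let $\mathcal Z$ and $\mathcal Y$ be nonempty, closed, bounded, convex subsets of real Hilbert spaces. Let $L(z,y)=\langle z,Ay\rangle+\langle a,z\rangle+\langle b,y\rangle$, where $A$ is a bounded linear operator. Then $L$ has a saddle point: some $(z^*,y^*)\in\mathcal Z\times\mathcal Y$ satisfies $L(z,y^*)\le L(z^*,y)$ for all $(z,y)\in\mathcal Z\times\mathcal Y$.*

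**Proof.** For $\xi=(z,y)$, let $F(\xi)=(-Ay-a,\ A^*z+b)$. The linear part $S$ of $F$ is skew-adjoint. Let $\Pi$ be the projection onto $\mathcal Z\times\mathcal Y$, and let $\epsilon>0$. The map $\xi\mapsto\Pi\big(\xi-\lambda(F(\xi)+\epsilon\xi)\big)$ has squared Lipschitz constant at most $(1-\lambda\epsilon)^2+\lambda^2\|S\|^2$, so it is a contraction for small $\lambda>0$. Its fixed point $\xi_\epsilon$ satisfies

$$
\langle F(\xi_\epsilon)+\epsilon\xi_\epsilon,\ \xi-\xi_\epsilon\rangle\ge0\qquad(\xi\in\mathcal Z\times\mathcal Y).
$$

By skewness, we may replace $F(\xi_\epsilon)$ here by $F(\xi)$. A weak cluster point $\xi^*=(z^*,y^*)$ as $\epsilon\to0$ therefore satisfies $0\le\langle F(\xi),\xi-\xi^*\rangle=L(z^*,y)-L(z,y^*)$. $\square$

Choose $M$ larger than the suprema of all $|a_j|$ and $c_i$. Choose $\nu\ge0$ to bound all row and column sums of $K$. Set

$$
Z(t)=\frac M\sigma e^{\nu t/\sigma},\qquad W(t)=Z(T-t),\qquad R=Z(T).
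$$

These functions satisfy

$$
\sigma Z(t)=M+\nu\int_0^tZ(s)\,ds,\qquad\sigma W(t)=M+\nu\int_t^TW(s)\,ds.\tag{4}
$$

Our two boxes are

$$
\mathcal Z=\{z:\ 0\le z_j\le Z\text{ for all }j\},\qquad\mathcal Y=\{y\text{ admissible}:\ w_i\le W\text{ for all }i\}.
$$

**Theorem 2** (Strong Duality Theorem)**.** *Under (H1) and (H2), problems $(\mathrm{RCLP}^*)$ and $(\mathrm{DRCLP}^*)$ have optimal solutions and a common value $V$. Every saddle point $(z,y)$ of $L$ on $\mathcal Z\times\mathcal Y$ is a pair of optimal solutions, and $L(z,y)=V$.*

**Proof.** Lemma 2 provides a saddle point $(z,y)$. Write $g=g(z)$ and $r=r(y)$. Then $z$ maximizes $\langle\cdot,r\rangle$ over $\mathcal Z$. By (3), $w$ maximizes $\langle\cdot,g\rangle$ subject to $0\le w_i\le W$, and $L(z,y)=J(z)-\langle w,g\rangle$. Hence, at almost every $t$,

$$
r_j>0\Rightarrow z_j=Z,\qquad r_j<0\Rightarrow z_j=0,\qquad g_i>0\Rightarrow w_i=W,\qquad g_i<0\Rightarrow w_i=0.\tag{5}
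$$

Whenever $B_{ij}(t)>0$, hypothesis (H2) together with (1), (2) and (4) gives

$$
z_j=Z\ \Rightarrow\ g_i\ge M-c_i>0,\qquad\qquad w_i=W\ \Rightarrow\ r_j\le a_j-M<0.\tag{6}
$$

Fix a time at which (5) and (6) hold.

*Suppose that $g_i>0$.* Then $w_i=W$, and by (1) some $j$ has $B_{ij}z_j>0$. For this $j$, (6) gives $r_j<0$, so $z_j=0$. This is a contradiction, and therefore $g\le0$.

*Suppose that $r_j>0$.* Then $z_j=Z$, and by (H2) some $i$ has $B_{ij}>0$. For this $i$, (6) gives $g_i>0$, which we have just excluded. Therefore $r\le0$.

Thus $z$ and $y$ are feasible, and (5) gives $\langle w,g\rangle=\langle z,r\rangle=0$. It follows that $J(z)=L(z,y)=\langle c,w\rangle$. Both solutions are optimal by Theorem 1. $\square$

**Remark 1.** A solution that is feasible outside a Borel null set $N$ can be made feasible at every $t$ without changing any integral. In the primal problem, for $t\in N$, set $z$, $u^{(2)}$, $u^{(3)}$ and $u^{(4)}$ to zero and set $u^{(5)}_{ij}(t)=\int_0^t\hat K_{ij}(t,s)z_j(s)\,ds$. The constraints then hold by (H1). In the dual problem, for $t\in N$, set $v^{(2)}=v^{(3)}=0$ and $w_i=(M+\nu\sum_k\|w_k\|_{L^1})/\sigma$. The constraints then hold by (2) and (H2).

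## 4. Discretization

Let $\mathcal P_n$ be a partition $0=e_0<\dots<e_n=T$, with cells $E_l=(e_{l-1},e_l)$ and mesh $\|\mathcal P_n\|$. We define *step data* entry by entry. Their values at the partition points are immaterial.

- On $E_l$, the functions $a^{(n)}$ and $c^{(n)}$ are the infima of $a$ and $c$ over $E_l$.
- On $E_l$, the functions $\hat a^{(n)}$, $B^{(n)}$ and $\hat B^{(n)}$ are the suprema of $\hat a$, $B$ and $\hat B$ over $E_l$.
- On $E_l\times E_k$ with $k<l$, we set $K^{(n)}=\inf K$ and $\hat K^{(n)}=\min\{\sup\hat K,\ \inf K\}$, with extrema over that rectangle. Both step kernels vanish for $k\ge l$.

The step data satisfy (H1) and (H2) with the same $\sigma$, $M$ and $\nu$, so they have the same boxes. A superscript $(n)$ on $J$, $g$, $r$ or $L$ refers to these data. For $s\le t$ and $0\le\kappa\le1$,

$$
K^{(n)}_{ij}(t,s)-\kappa\hat K^{(n)}_{ij}(t,s)\le K_{ij}(t,s)-\kappa\hat K_{ij}(t,s),\tag{7}
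$$

because this holds for $\kappa=0$ and for $\kappa=1$.

Let $(\mathrm P_n)$ and $(\mathrm D_n)$ be the primal and dual problems with step data and with variables constant on each cell. Their integrals are finite sums. They are the finite linear programs [9, (31)–(45)], with adjustments 3 and 4 of Section 1.

**Proposition 1.** *Problems $(\mathrm P_n)$ and $(\mathrm D_n)$ have optimal solutions, and their common value $V_n$ is the saddle value of $L^{(n)}$ on $\mathcal Z\times\mathcal Y$. The dual solution can be chosen with $w_i\le R$ for all $i$.*

**Proof.** Apply Theorem 2 to the step data, and average the resulting solutions $x$ and $y$ over each cell. The coefficients are constant on cells, and the integral terms depend only on cell averages. Averaging therefore preserves the linear constraints, the objective values and the bound $w_i\le R$. $\square$

Write $\Delta a=a-a^{(n)}$, and similarly for the other data. Let $\|\cdot\|_1$ be the sum of the $L^1$ norms of the entries, taken over $\{s\le t\}$ for a kernel in $(t,s)$. Put

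$$
\delta_n=R\big(\|\Delta a\|_1+\|\Delta\hat a\|_1+\|\Delta c\|_1\big)+R^2\big(\|\Delta B\|_1+\|\Delta\hat B\|_1+\|\Delta K\|_1+\|\Delta\hat K\|_1\big).
$$

**Proposition 2.** *If $z^{(n)}$ is the $z$-component of an optimal solution of $(\mathrm P_n)$, then $g(z^{(n)})\le0$ and*

$$
V_n\le J(z^{(n)})\le V\le V_n+\delta_n .
$$

**Proof.** The definition of the step data and (7) give $g\le g^{(n)}$ and $J\ge J^{(n)}$. This proves everything except the last inequality.

On $\mathcal Z\times\mathcal Y$ we have $v_j^{(1)}\le1$, and all other variables are at most $R$. Hence $|L-L^{(n)}|\le\delta_n$ there. For saddle points $(z,y)$ of $L$ and $(z',y')$ of $L^{(n)}$, we obtain

$$
V\le L(z,y')\le L^{(n)}(z,y')+\delta_n\le V_n+\delta_n.\qquad\square
$$

Let $\omega_n$ be the supremum, over all entries and all $t\notin\mathcal P_n$, of

$$
|\Delta a(t)|,\ \ |\Delta\hat a(t)|,\ \ |\Delta c(t)|,\ \ |\Delta B(t)|,\ \ |\Delta\hat B(t)|,\ \ \int_t^T|\Delta K(s,t)|\,ds,\ \ \int_t^T|\Delta\hat K(s,t)|\,ds .
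$$

If (H3) holds, $\mathcal D\subseteq\mathcal P_n$ and $\|\mathcal P_n\|\to0$, then

$$
\omega_n\to0\qquad\text{and}\qquad\delta_n=O(\omega_n).\tag{8}
$$

Indeed, the diagonal cells contribute $O(\|\mathcal P_n\|)$ to the two integrals. Every other step value involved lies between the infimum and the supremum of the original function on its cell, so uniform continuity applies.

We use (H3) only through (8). A bounded kernel with finitely many points of discontinuity is therefore also allowed: discard a thin strip in $s$ around each such point and argue as above.

## 5. Analytic Formula of the Error Bound

Let $y^{(n)}=(w,v^{(1)},v^{(2)},v^{(3)})$ be optimal for $(\mathrm D_n)$. Its *weights* are the step functions $\beta_{ij}=v^{(2)}_{ij}/w_i$ and $\kappa_{ij}=v^{(3)}_{ij}/w_i$, taken to be zero where $w_i=0$. Put

$$
\check B_{ij}(t)=B_{ij}(t)+\beta_{ij}(t)\hat B_{ij}(t),\qquad\check K_{ij}(s,t)=K_{ij}(s,t)-\kappa_{ij}(s)\hat K_{ij}(s,t).
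$$

For $l=1,\dots,n$, define

$$
\pi_l=\sup\big[r_j(y^{(n)})-r_j^{(n)}(y^{(n)})\big](t),\qquad\mathfrak b_l=\inf\sum_i\check B_{ij}(t),\qquad\mathfrak k_l=\sup\sum_i\check K_{ij}(s,t).
$$

The extrema run over all $j$ and all $t\in E_k$, $s\in E_m$ with $l\le k\le m$. When expanded, the bracket is the expression in [9, (96)–(97)]. The definition of the step data and (7) give $\pi_l\ge0$. Also, $\mathfrak b_l\ge\sigma$ and $0\le\mathfrak k_l\le\nu$.

Following [9], set

$$
f(t)=\frac{\pi_l}{\mathfrak b_l}\exp\Big[\frac{\mathfrak k_l(T-t)}{\mathfrak b_l}\Big]\qquad(t\in E_l).
$$

Form $\hat y^{(n)}$ from $y^{(n)}$ by replacing each $w_i$ by $w_i+f$, keeping $v^{(1)}$ and the weights fixed. The error bound [9, (115)] is

$$
\varepsilon_n=-V_n+\langle c,w\rangle+\sum_{l=1}^n\sum_{i=1}^p\int_{E_l}\frac{\pi_l}{\mathfrak b_l}\exp\Big[\frac{\mathfrak k_l(T-t)}{\mathfrak b_l}\Big]c_i(t)\,dt .
$$

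**Theorem 3.** *Assume (H1) and (H2).*

*(i) The solution $\hat y^{(n)}$ is feasible for $(\mathrm{DRCLP}^*)$, with objective value $V_n+\varepsilon_n$. Hence*

$$
0\le V-V_n\le\min\{\varepsilon_n,\delta_n\},
$$

*and the objective values of $z^{(n)}$ and $\hat y^{(n)}$ are both within $\varepsilon_n$ of $V$.*

*(ii) Suppose also that (H3) holds, $\mathcal D\subseteq\mathcal P_n$ and $\|\mathcal P_n\|\to0$. Then $V_n\to V$. If the solutions $y^{(n)}$ are uniformly bounded, then $\varepsilon_n=O(\omega_n)\to0$.*

Proposition 1 supplies uniformly bounded solutions. The theorem applies to every such choice, and in particular to optimal solutions obeying the bound [9, (90)].

**Proof.** For (i), note that $\pi_l$ and $\mathfrak k_l$ are nonincreasing in $l$, while $\mathfrak b_l$ is nondecreasing. Thus, for $t\in E_l$,

$$
\mathfrak k_l\int_t^Tf(s)\,ds\le\mathfrak k_l\int_t^T\frac{\pi_l}{\mathfrak b_l}e^{\mathfrak k_l(T-s)/\mathfrak b_l}\,ds=\mathfrak b_lf(t)-\pi_l .
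$$

The solution $\hat y^{(n)}$ is admissible, and

$$
\begin{aligned}
r_j(\hat y^{(n)})(t)&=r_j(y^{(n)})(t)-f(t)\sum_i\check B_{ij}(t)+\int_t^Tf(s)\sum_i\check K_{ij}(s,t)\,ds\\
&\le r_j(y^{(n)})(t)-\pi_l\ \le\ r_j^{(n)}(y^{(n)})(t)\ \le\ 0 .
\end{aligned}
$$

Its objective value is $V_n+\varepsilon_n$ by definition. The rest of (i) follows from Theorem 1 and Proposition 2.

For (ii), $V_n\to V$ follows from (8). If the $y^{(n)}$ are uniformly bounded, subtracting $r^{(n)}$ from $r$ term by term gives $\pi_1=O(\omega_n)$. Hence $0\le f\le\pi_1e^{\nu T/\sigma}/\sigma=O(\omega_n)$. Since $V_n=\langle c^{(n)},w\rangle$, we conclude that

$$
\varepsilon_n=\langle\Delta c,w\rangle+\sum_i\int_0^Tf(t)c_i(t)\,dt=O(\omega_n).\qquad\square
$$

## 6. Convergence of Approximate Solutions

**Theorem 4.** *Assume (H1)–(H3), $\mathcal D\subseteq\mathcal P_n$ and $\|\mathcal P_n\|\to0$. Let $x^{(n)}$ be any optimal solutions of $(\mathrm P_n)$, and let $y^{(n)}$ be uniformly bounded optimal solutions of $(\mathrm D_n)$. Then $x^{(n)}$, $y^{(n)}$ and $\hat y^{(n)}$ have subsequences that converge weakly in $L^2$. Every weak subsequential limit of $x^{(n)}$ is optimal for $(\mathrm{RCLP}^*)$, and every weak subsequential limit of $y^{(n)}$ or $\hat y^{(n)}$ is optimal for $(\mathrm{DRCLP}^*)$.*

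**Proof.** We first bound $x^{(n)}$. Suppose that all $z_j^{(n)}\le Z$ on the cells before $E_l$. The step kernel vanishes on $E_l\times E_l$, so the first constraint, (H2) and (4) give

$$
\sigma z_j^{(n)}(t)\le M+\nu\int_0^tZ(s)\,ds=\sigma Z(t)\qquad(t\in E_l).
$$

By induction, $z^{(n)}\in\mathcal Z$. The same constraint bounds $u^{(2)},\dots,u^{(5)}$ by $\sigma R$. Zero is feasible, so $V_n\ge0$, which bounds $u^{(1)}$ and $d_j$ by $qTMR$.

Thus $x^{(n)}$ and $y^{(n)}$ both have weakly convergent subsequences. Since $f\to0$ uniformly, $\hat y^{(n)}$ has the same weak limits as $y^{(n)}$.

Let $\xi_n$ denote either $x^{(n)}$ or $y^{(n)}$, and suppose that $\xi_n\rightharpoonup\xi$ along a subsequence. Write all constraints of the corresponding continuous problem as $G(\xi)\le0$, where $G$ is a continuous affine map between Hilbert spaces. Let $G^{(n)}$ be the same map for the step data.

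The differences $G(\xi_n)-G^{(n)}(\xi_n)$ are uniformly bounded and have $L^1$ norm $O(\delta_n)$, so they tend to zero in $L^2$. Therefore $G(\xi)$ is the weak limit of the nonpositive elements $G^{(n)}(\xi_n)$, and $\xi$ is feasible. The objective value of $\xi_n$ with the original data is $V_n+O(\delta_n)$. Hence the objective value of $\xi$ is $\lim V_n=V$. $\square$

**Remark 2.** In [9], the sequences are modified in two further ways before limits are taken. The primal modification [9, (85)] adds a term of size $O(\|\mathcal P_n\|)$ to $u^{(5)}$, which does not affect weak limits.

The dual modification replaces each $w_i$ in $\hat y^{(n)}$ by $\min\{w_i,\eta\}$, keeping the weights fixed. This step is unnecessary, but it is harmless for

$$
\eta(t)=\frac\tau\sigma e^{\nu(T-t)/\sigma},\qquad\tau=\max\Big\{0,\ \sup_{j,t}a_j(t)\Big\}.
$$

Indeed, if some lowered $w_i(t)$ has $B_{ij}(t)>0$, then (2) gives $r_j(t)\le a_j(t)-\tau\le0$. Otherwise, only the integral in $r_j(t)$ changes, and it cannot increase. The cost cannot increase either. The truncated solutions are thus feasible with values tending to $V$, so their weak limits are optimal.

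## 7. Examples

The five examples correspond to the five adjustments in Section 1. All of them satisfy (A1)–(A4) of [9]. Unspecified data are zero, all index sets are $\{1,\dots,q\}$, and budgets equal $1$ unless stated otherwise. The partitions are uniform, with $n\ge4$ even.

**Example 1** (the weights)**.** Let $T=2$, $p=1$, $q=2$, $B=\hat B=(1,1)$, $c=2$ and $a(t)=(1-t,\ t-1)$. The dual problem minimizes $2\int w$ subject to $w+v^{(2)}_{1j}\ge a_j$ and $v^{(2)}_{11}+v^{(2)}_{12}\le w$. Its solution has $w=|1-t|/2$, so $V=1$.

Every optimal solution of $(\mathrm D_n)$ has weights $(1,0)$ on the first cell and $(0,1)$ on the last. The minima in [9, (91)] are therefore zero. With these minima, the printed formulas give $w+f\ge|1-t|$, so $\varepsilon_n\ge2-V_n\ge1$. The limit constructed in [9, Proposition 10] has $v^{(2)}=0$. It is not optimal, because every feasible solution with $v^{(2)}=0$ costs at least $2$.

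**Example 2** (the sign of $c$)**.** Let $T=2$, $p=3$ and $q=2$. Let the first rows of $B$ and $\hat B$ be $(1,1)$, with $\gamma_1^{(B)}=2$ and $c_1=2$, so that $z_1+z_2\le1$. Put $a_1=1$ for $t\le1$, and $c_2=c_3=-1$ for $t>1$. For $s\le1$, put $K_{21}(t,s)=2s$, $K_{31}(t,s)=2-2s$ and $K_{22}(t,s)=K_{32}(t,s)=1$.

Then $z=(1,0)$ is optimal, with value $1$. Problem $(\mathrm P_n)$ is feasible, since it admits $z=(0,1)$. However, adding its second and third constraints on a cell beyond $t=1$ forces $z_1=0$ on $(0,1)$. Its value is therefore $0$ for every $n$.

**Example 3** (the kernel deviation)**.** Let $T=1$ and $p=q=2$, and let $B=\hat B$ be the identity matrix. Put $a=(1,0)$, $c=(2,0)$ and $K_{21}(t,s)=\hat K_{21}(t,s)=t$. Then $V=1$. With the unclipped choice $\hat K^{(n)}=\sup\hat K$, the second constraint on the last cell forces $z_1=0$ on all earlier cells. The discrete value is then $1/n$.

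**Example 4** (open cells)**.** Let $T=2$, $p=q=1$, $B=\hat B=1$ and $c=2$, and let $a$ be the indicator of $(1,2]$. With extrema over closed cells, $a^{(n)}=0$ on the cell that starts at $1$. Then $\pi_l\ge1$ and $f\ge1/2$ on all earlier cells, so $\varepsilon_n\ge1$.

In general, closed cells still give $\delta_n\to0$ under the conditions of (8), because the cells touching $\mathcal D$ have total length tending to zero. Hence Theorem 3(i), the convergence $V_n\to V$, and the conclusions of Theorem 4 for $x^{(n)}$ and $y^{(n)}$ hold with either convention.

**Example 5** (the truncation)**.** Let $T=1$, $p=2$, $q=1$, $B=(1,2)^\top$, $\hat B=(0,2)^\top$, $a=1$ and $c=(1,5)$. The optimal dual solution has $w=(1,0)$, and $f=0$. Formula [9, (126)] uses a constant $\check\sigma$, here equal to $2$, in place of $\sigma=1$. It truncates $w$ to $(1/2,0)$, which is infeasible.

## 8. Conclusions

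Under (H1) and (H2), the robust problem and its dual are solved by a single saddle point on explicit boxes. Strong duality then reduces to the pointwise implications (5) and (6). The boxes depend on the data only through $\sigma$, $M$ and $\nu$, so they also serve for the discretized problems. This gives an error bound $\delta_n$ that can be evaluated without solving a linear program. For piecewise continuous data, and with the adjustments listed in Section 1, we also obtain the error formula and the weak convergence results of [9].

## References

1. Bellman, R.E. *Dynamic Programming*; Princeton University Press: Princeton, NJ, USA, 1957.
2. Tyndall, W.F. A Duality Theorem for a Class of Continuous Linear Programming Problems. *J. Soc. Ind. Appl. Math.* **1965**, *13*, 644–666.
3. Levinson, N. A Class of Continuous Linear Programming Problems. *J. Math. Anal. Appl.* **1966**, *16*, 73–83.
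4. Grinold, R.C. Continuous Programming Part One: Linear Objectives. *J. Math. Anal. Appl.* **1969**, *28*, 32–51.
5. Wu, H.-C. Strong Duality Theorem for Continuous-Time Linear Programming Problems. *arXiv* **2014**, arXiv:1405.2190.
6. Anderson, E.J.; Nash, P. *Linear Programming in Infinite-Dimensional Spaces*; Wiley: New York, NY, USA, 1987.
7. Shapiro, A. On Duality Theory of Conic Linear Problems. In *Semi-Infinite Programming: Recent Advances*; Goberna, M.A., López, M.A., Eds.; Kluwer: Dordrecht, The Netherlands, 2001; pp. 135–165.
8. Wu, H.-C. Robust Solutions for Uncertain Continuous-Time Linear Programming Problems with Time-Dependent Matrices. *Mathematics* **2021**, *9*, 885.
9. Wu, H.-C. Extended Form of Robust Solutions for Uncertain Continuous-Time Linear Programming Problems with Time-Dependent Matrices. *Axioms* **2022**, *11*, 211.
10. Bertsimas, D.; Sim, M. The Price of Robustness. *Oper. Res.* **2004**, *52*, 35–53.
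11. Adler, I. The Equivalence of Linear Programs and Zero-Sum Games. *Int. J. Game Theory* **2013**, *42*, 165–177.
12. von Stengel, B. Zero-Sum Games and Linear Programming Duality. *arXiv* **2022**, arXiv:2205.11196.
13. Dimou, N. On the Equivalence of Zero-Sum Games and Conic Programs. *arXiv* **2023**, arXiv:2302.03066.
14. Fan, K. Minimax Theorems. *Proc. Natl. Acad. Sci. USA* **1953**, *39*, 42–47.
15. Lions, J.-L.; Stampacchia, G. Variational Inequalities. *Commun. Pure Appl. Math.* **1967**, *20*, 493–519.
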